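# Fair Diversity Maximization in the Presence of Outliers: A Quadratic Barrier and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in a metric space that are divided into groups, fair Max-Min diversification selects $k$ well-separated points subject to a quota for each group. Amagata (2023) showed that, without quotas, $z$ outliers can be avoided in $O((k+z)n)$ time if their nearest neighbor distances exceed the optimal diversity, and left the fair case open. We show that this result does not extend to the fair case. With two groups, one outlier and $k=3$, every positive approximation ratio needs $\Omega(n^2)$ distance queries, however isolated the outlier is relative to the fair optimum.

We then allow each quota to be missed by $\Delta$ points. Suppose that the number of groups is fixed and at least two, the largest quota is at least $4\Delta+3$, and $n/(k+z)$ exceeds a suitable constant. For every ratio in $(0,\frac15]$, the randomized query complexity is
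$$\Theta\Big((k+z)n+n^2\min\Big\{1,\frac{z}{(\Delta+1)^2}\Big\}\Big)$$
if $\Delta<z$, and $\Theta(kn)$ if $\Delta\ge z$. Deterministic algorithms need $\Omega(n^2)$ queries whenever $\Delta<z$. Under the Hitting Set Conjecture, exact quotas also need nearly quadratic time in high-dimensional Euclidean space.

## 1 Introduction

Given a set $X$ of $n$ points and an integer $k$, Max-Min diversification looks for $k$ points whose smallest pairwise distance is as large as possible. When these points serve as a summary of $X$, two further requirements are natural. The summary should represent every demographic group, and it should contain no outliers.

Each requirement alone can be met in time linear in $n$. Moumoulidou, McGregor, and Meliou (2021) gave constant-factor algorithms for a fixed number of groups. Amagata (2023) defined the outliers as the $z$ points furthest from their nearest neighbors and assumed that these distances exceed the optimal diversity $l^*$. Under this assumption, $k+z$ steps of furthest point selection catch every outlier, which yields a $\frac12$-approximation in $O((k+z)n)$ time. That paper closes by asking about the fair case.

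One can always compute all nearest neighbors, delete the outliers, and run a fair algorithm. This takes $\Theta(n^2)$ distance evaluations, so the question is whether separation again removes the quadratic cost.

It does not. Without quotas, any $k+z$ mutually distant points show that $l^*$ is large, and hence that outliers are very isolated. With quotas, one group can be widely spread while another keeps $l^*$ small. A point needed by the second group may then be an outlier or not, depending on how many isolated points are hidden in the first group. An algorithm has to count them.

**Our Contributions.** Let $m$ be the number of groups, and allow each quota to be missed by $\Delta\ge0$ points. Separation is measured against the fair optimum. The query lower bounds assume fixed $m\ge2$ and $n\ge100m(k+z)$.

- For $\Delta<z$, we give a randomized $\frac15$-approximation with $O((mk+z)n+n^2\min\{1,z/(\Delta+1)^2\})$ queries. For $\Delta\ge z$, $O(mkn)$ queries suffice (Theorem 1). No relation between the outliers and $l^*$ is needed.
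- If $\Delta<z$ and some quota is at least $\Delta+2$, the quadratic term is necessary for every positive ratio and arbitrarily strong separation. Deterministic algorithms then need $\Omega(n^2)$ queries (Theorem 2).
- If some quota is at least $4\Delta+3$, the term $(k+z)n$ is necessary too (Theorem 3). In this range, a slack of $O(\sqrt z)$ gives no asymptotic saving, and the quadratic term disappears exactly at $\Delta=z$.
- For exact quotas, the Hitting Set Conjecture excludes $O(n^{2-\eta})$ time in Euclidean space of dimension $c\log n$, where $c$ depends on $\eta>0$ (Theorem 4).

## 2 Preliminary

### 2.1 Problem Definition

Let $X=X_1\cup\dots\cup X_m$ be a partition of $n$ points of a metric space into groups. The quotas are $k_1\ge\dots\ge k_m\ge1$, and $k=\sum_i k_i$. We write $div(S)$ for the smallest distance between distinct points of $S$, with $div(S)=\infty$ if $|S|\le1$. The *score* of a point is $nn(x)=dist(x,X\setminus\{x\})$.

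The set $X$ consists of inliers $X_{in}$ and outliers $X_{out}$, and each $X_i$ has at least $k_i$ inliers. The fair optimum is
$$l^*=\max\{div(S): S\subseteq X_{in},\ |S\cap X_i|=k_i\text{ for all }i\}.$$

**DEFINITION 1** (Fair Max-Min diversification with outliers). *Given an integer slack $\Delta\ge0$ and a ratio $\rho\in(0,1]$, the problem is to find $S\subseteq X_{in}$ such that $div(S)\ge\rho l^*$ and $|S\cap X_i|\ge k_i-\Delta$ for all $i$. We call such an $S$ valid.*

We consider three assumptions, with parameters $\alpha\ge1$ and $\beta>0$.

**ASSUMPTION 1.** *The number $z=|X_{out}|$ is known, and every outlier has a larger score than every inlier.*

**ASSUMPTION 2.** *Every outlier has score greater than $\alpha l^*$.*

**ASSUMPTION 3.** *Every inlier has score at most $\beta l^*$.*

For $m=1$, the first two are those of Amagata (2023), and the third was added by Pietracaprina, Pucci, and Zanon (2026). Our algorithms use only Assumption 1. The lower bounds of Theorems 2 and 3 hold under all three.

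An algorithm knows the groups and all parameters, and it learns distances by querying pairs of points. A randomized algorithm must return a valid set with probability at least $\frac23$ on every input satisfying the assumptions. We count its worst-case number $T$ of queries. On other inputs, we stop it after $T$ queries.

### 2.2 GMM

$\mathrm{GMM}(Y,k)$ starts from any point of $Y$. It repeatedly adds a point furthest from those already selected, until it has $k$ points or exhausts $Y$ (Ravi, Rosenkrantz, and Tayi 1994).

**FACT 1.** *If $C=\mathrm{GMM}(Y,k)\ne Y$, then $|C|=k$ and $dist(y,C)\le div(C)$ for all $y\in Y$.*

The next lemma is the analysis of Fair-GMM by Moumoulidou, McGregor, and Meliou (2021). We include its proof for completeness.

**LEMMA 1.** *Let $Y\subseteq X$, $C_i=\mathrm{GMM}(Y\cap X_i,k)$, and $C(Y)=\bigcup_i C_i$. Suppose that $O\subseteq Y$, $|O|\le k$, and $div(O)\ge l>0$. Then some subset of $C(Y)$ has the same group counts as $O$ and diversity at least $l/5$.*

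PROOF. Call group $i$ covered if every point of $Y\cap X_i$ is at distance less than $2l/5$ from $C_i$. Replace each point of $O$ in a covered group $i$ by its nearest point in $C_i$. The replacements are more than $l/5$ apart.

Handle the remaining points of $O$ one at a time. For an uncovered group $i$, Fact 1 gives $|C_i|=k$ and $div(C_i)\ge2l/5$. Fewer than $k$ replacements have been chosen, and each is at distance less than $l/5$ from at most one point of $C_i$. Hence some point of $C_i$ can be added. □

### 2.3 Baseline Algorithm

Querying all pairs reveals every score, and therefore $X_{out}$. Thus $\binom n2$ deterministic queries suffice for all $\Delta$ and $\rho$.

### 2.4 Related Work

**Diversification with Outliers.** The closest works are Amagata (2023) and Pietracaprina, Pucci, and Zanon (2026). The latter simplifies the linear-time algorithm of the former and identifies flaws in its coreset algorithm, which we do not use. It also gives a streaming algorithm for doubling metrics. Neither treats quotas.

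**Fair Diversification.** Addanki et al. (2022) obtained constant ratios by returning only $(1-\epsilon)k_i$ points of group $i$. For equal quotas, this corresponds to the slack $\Delta=\lfloor\epsilon k/m\rfloor$. Recent work includes Mahabadi, Narayanan, and Sivashankar (2026) and Mestre, Trinh, and Wirth (2026). These works concern clean inputs. We know of no earlier bound for Definition 1 beyond the baseline.

**Query Lower Bounds.** Randomly assigned clusters are a standard source of lower bounds for clustering (Mettu and Plaxton 2004; Grunau and Rozhoň 2020), and our $\Omega(kn)$ bound adapts them. Lemma 3 follows the simulation approach of composition theorems in query complexity (Gavinsky et al. 2019). Lemma 4 is a version of the classical sampling bound for estimating a mean (cf. Canetti, Even, and Goldreich 1995), proved here in the form we need.

## 3 Sampling-based Algorithm

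Order $X$ by decreasing score, breaking ties by index. The outliers have ranks $1,\dots,z$. With slack $\Delta$, we can afford to discard $\Delta$ inliers, so it is enough to find a *pivot* with rank in $[z,z+\Delta]$. We find one by sampling, as in the selection algorithm of Floyd and Rivest (1975). Throughout the paper, $D=\Delta+1$.

**LEMMA 2.** *If $\Delta<z$, a pivot can be found with probability at least $\frac9{10}$ in $O(n^2\min\{1,z/D^2\})$ time.*

PROOF. Let $p=240z/D^2$. If $p\ge1$, compute all scores and take the point of rank $z$.

Otherwise, sample each point independently with probability $p$. Abort if more than $20pn$ points are sampled, which has probability at most $\frac1{20}$. Compute the scores of the sample. Return its $\lceil\theta\rceil$-th point in the order, if it exists, where $\theta=p(z-1+D/2)$.

Let $Y_r$ count the sampled points of rank at most $r$. We obtain a pivot if $Y_{z-1}<\theta\le Y_{z+\Delta}$. These two variables have means $\theta-pD/2$ and $\theta+pD/2$, and their variances are at most $pz$ and $2pz$. By Chebyshev's inequality, the condition fails with probability at most $3pz/(pD/2)^2=\frac1{20}$. □

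**Algorithm 1:** SAMPLING$(X,k_1,\dots,k_m,z,\Delta)$

1. If $\Delta\ge z$, find a most diverse subset of $C(X)$ with group counts $k_i$. Delete its first $\min\{z,k\}$ points in the score order, and return the rest.
2. Otherwise, find a pivot by Lemma 2. Let $G$ be the set of points after it in the order.
3. Compute $C(G)$ without listing $G$. Run GMM on each $X_i$, and whenever it is about to select a point, compute that point's score. Discard the point if it is not in $G$. Abort after more than $2z$ discards in total.
4. Return a most diverse subset of $C(G)$ with group counts $\max\{k_i-\Delta,0\}$.

**THEOREM 1.** *Suppose that Assumption 1 holds and $\rho\le\frac15$. If $\Delta<z$, Algorithm 1 returns a valid set with probability at least $\frac9{10}$ using $O((mk+z)n+n^2\min\{1,z/D^2\})$ queries. If $\Delta\ge z$, it returns a valid set deterministically using $O(mkn)$ queries.*

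PROOF. Let $S^*$ be an optimal fair solution. Note that all distances inside $C(X)$ or $C(G)$ can be read with at most $mkn$ queries.

If $\Delta\ge z$, Lemma 1 with $O=S^*$ shows that the subset found in step 1 has diversity at least $l^*/5$. The deletion removes all its outliers and at most $\Delta$ points of any group. GMM and the $k$ scores cost $O(kn)$ queries.

If $\Delta<z$, suppose that step 2 succeeds. Then $G$ contains no outlier and misses at most $\Delta$ inliers. At most $z+\Delta<2z$ points are discarded, so step 3 does not abort. It examines at most $mk+2z$ points, each at cost $O(n)$. The set $S^*\cap G$ has at least $k_i-\Delta$ points of group $i$, so Lemma 1 shows that the output is valid. □

**REMARK 1.** *Only the exhaustive searches in steps 1 and 4 take more time than the query bound. Replacing them by a $\rho'$-approximation algorithm for clean inputs gives ratio $\rho'/5$. For $m=2$, the linear-time $\frac14$-approximation Fair-Swap (Moumoulidou, McGregor, and Meliou 2021) gives ratio $\frac1{20}$, with total time matching the query bound.*

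## 4 Lower Bounds

Section 4.1 shows that, in our instances, learning whether a point is isolated costs about as much as comparing it with every cluster. Section 4.2 constructs the main hard instance. Section 4.3 adds the linear terms and states the tight bound.

### 4.1 From Distance Queries to Bit Probes

Consider $q$ *anchors* with labels $1,\dots,q$, and $N$ *free items*. The hidden input consists of $f\in\{0,1\}^N$ and a map $c$ from the free items to $\{1,\dots,q\}$. A free item $x$ with $f_x=0$ has label $c(x)$. If $f_x=1$, it is *fresh* and has a label of its own. An *equality query* asks whether two distinct items, free or anchor, have the same label.

A random map $c$ is *$r$-spread* if each $c(x)$, conditioned on all the other values, is uniform on a set of at least $r$ labels. A uniform map is $q$-spread, and a uniform injection is $(q-N+1)$-spread.

**LEMMA 3.** *Let $c$ be $r$-spread, and let $\mathcal A$ make at most $T$ equality queries. There is a randomized algorithm that, for every $f$, has the same output distribution as $\mathcal A$ on $(f,c)$ and probes at most $4T/r$ bits of $f$ in expectation.*

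PROOF. Draw $c$, extend it to the anchors by their labels, and run $\mathcal A$. On a query $(x,y)$ with $c(x)\ne c(y)$, answer no. If $c(x)=c(y)$, probe the bits of the free items among $x,y$, and answer yes exactly when neither item is fresh. All answers are correct.

Fix $f$, the coins of $\mathcal A$, a free item $x$, and all values of $c$ except $c(x)$. Then $c(x)$ is uniform on a set $\Gamma$ of size $g\ge r$. Consider the reference run in which every query involving $x$ is answered no and all other queries are answered correctly. This run does not depend on $c(x)$. Let $\chi_1,\dots,\chi_d$ be the distinct values in $\Gamma$ that $c$ takes on the items compared with $x$, in order of first appearance.

If $c(x)=\chi_i$, the actual run follows the reference run up to the query that introduces $\chi_i$. It then probes $f_x$, having made at least $i$ queries involving $x$. If $c(x)$ is none of the $\chi_i$, the runs coincide, $f_x$ is not probed, and at least $d$ queries involve $x$. Hence the number $T_x$ of queries involving $x$ satisfies
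$$\mathbb E[T_x]\ge\frac{d(d+1)/2+(g-d)d}{g}\ge\frac d2 .$$
The probability of probing $f_x$ is therefore $d/g\le2\mathbb E[T_x]/r$. Remove the conditioning and use $\sum_xT_x\le2T$. □

We need lower bounds for two probing tasks, counting and searching.

**LEMMA 4.** *Let $1\le D\le z\le N/2$. Suppose that an algorithm distinguishes vectors with $z-D$ ones from vectors with $z$ ones, with success probability at least $\frac23$ and at most $M$ expected probes on each such vector. Then $M=\Omega(N\min\{1,z/D^2\})$.*

PROOF. Truncate or pad the algorithm to exactly $s=\min\{N,\lfloor12M\rfloor\}$ distinct probes. By Markov's inequality, it still succeeds with probability at least $\frac7{12}$. Put $\mu=s/N$. We may assume $\mu\le\frac12$, since otherwise $M=\Omega(N)$.

On a uniform vector with $h$ ones, the answers form a sample without replacement. Given their sum $Y$, their arrangement is uniform. The law of $Y$ is
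$$P_h(y)=\binom hy\binom{N-h}{s-y}\Big/\binom Ns .$$
Thus $P_{z-D}$ and $P_z$ have total variation distance at least $\frac16$.

For $h<z$, define the distribution $Q_h(y)=\binom hy\binom{N-1-h}{s-y}\big/\binom{N-1}s$. Then
$$Q_h(y)=P_{h+1}(y)\,\frac{1-\frac y{h+1}}{1-\mu}=P_h(y)\,\frac{1-\frac{s-y}{N-h}}{1-\mu}.$$
The variance of a hypergeometric variable is at most its mean. The first identity therefore gives
$$\mathrm{TV}(Q_h,P_{h+1})=\frac{\mathbb E_{P_{h+1}}\big|\frac Y{h+1}-\mu\big|}{2(1-\mu)}\le\sqrt{\frac\mu{h+1}} .$$
Likewise, the second gives $\mathrm{TV}(Q_h,P_h)\le\sqrt{\mu/(N-h)}\le\sqrt{\mu/(h+1)}$. By the triangle inequality,
$$\frac16\le\sum_{j=z-D+1}^z2\sqrt{\frac\mu j}\le4\sqrt\mu\,\big(\sqrt z-\sqrt{z-D}\big)\le4D\sqrt{\frac\mu z}.$$
Hence $\mu\ge z/(576D^2)$, and $M\ge\mu N/12$. □

**LEMMA 5.** *Let exactly $2D-1$ of $N\ge8D$ positions be marked. Suppose that, on every such input, an algorithm outputs $D$ marked positions with probability at least $\frac23$ using at most $M$ expected probes. Then $M\ge N/48$.*

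PROOF. Stop the algorithm after $\lfloor6M\rfloor$ probes and probe its output. Pad to $s=\min\{N,\lfloor6M\rfloor+D\}$ distinct probes. At least $D$ marked positions are probed with probability at least $\frac12$. On a uniform input, the expected number of marked positions probed is $s(2D-1)/N$. Thus $s\ge N/4$, and $6M\ge N/4-D\ge N/8$. □

### 4.2 Hard Instance Construction

Let $m\ge2$ and $n\ge100m(k+z)$. Put $N=\lfloor n/(10m)\rfloor$, so $N\ge10(k+z)$. Fix
$$0<\lambda<\min\{1/\alpha,\beta,\rho\}.$$
We call group 1 *red* and group 2 *blue*. All instances in this section follow four conventions.

- A *site* is a set of at least two points at mutual distance $\lambda^4$, which all have the same distance to any other point. Unspecified distances are 1. The distances come from nested partitions, so they form an ultrametric.
- Each group $i\ge2$ has $k_i$ extra sites at distance 1 from everything else. Consequently, **$l^*$ is the largest diversity of $k_1$ red inliers**.
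- Each anchor, and each site that does not involve items, initially has two points. Every group then has at most $\lfloor n/m\rfloor$ points. We reach exactly $n$ points by enlarging one such anchor or site in each group.
- Group membership does not depend on $(f,c)$, and each distance can be determined by at most one equality query.

Assume that $\Delta<z$ and $k_1\ge\Delta+2$. The main instance has two parts, at distance 1 from each other.

**Hidden Part.** There are $2N$ blue anchors and $N$ free items, where each free item is one blue point. The map $c$ is an injection. The points carrying an anchor's label form a site. A fresh point is at distance 1 from every other point.

**Visible Part.** There are $k_1$ *cells* at mutual distance $\lambda$.

- One cell consists of $k_1$ red sites at mutual distance $\lambda^3$.
- Each of $k_1-D-1$ cells is a single red site.
- For $j=1,\dots,D$, one cell consists of a red point $v_j$ and a blue site at distance $\lambda^2$ from $v_j$.

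**LEMMA 6.** *If the number of fresh points is $z$ or $z-D$, the instance satisfies Assumptions 1–3. In the first case, every valid set contains some $v_j$. In the second case, no valid set does.*

PROOF. Fresh points have score 1, the points $v_j$ have score $\lambda^2$, and all other points have score $\lambda^4$.

Suppose that there are $z$ fresh points. They are the outliers. Every cell has a red inlier, so $l^*=\lambda$. The assumptions hold because $1>\alpha\lambda$ and $\lambda^2\le\beta\lambda$. A valid set has at least $k_1-D+1$ red points at mutual distance at least $\rho\lambda>\lambda^2$. They lie in different cells, so one of them is some $v_j$.

Suppose that there are $z-D$ fresh points. The outliers are these points and $v_1,\dots,v_D$, so no valid set contains any $v_j$. The red inliers occupy fewer than $k_1$ cells, so $l^*\le\lambda^3$, and the first cell gives equality. The assumptions hold because $\lambda^2>\alpha\lambda^3$ and $\lambda^4\le\beta\lambda^3$. □

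**THEOREM 2.** *Fix $m\ge2$. Let $n\ge100m(k+z)$, $\Delta<z$, and $k_1\ge\Delta+2$. For all $\alpha\ge1$, $\beta>0$, and $\rho\in(0,1]$, the following hold on ultrametrics satisfying Assumptions 1–3.*

1. *Every randomized algorithm needs $\Omega(n^2\min\{1,z/(\Delta+1)^2\})$ queries.*
2. *Every deterministic algorithm needs $\Omega(n^2)$ queries.*

*The hidden constants depend only on $m$.*

PROOF. (1) Choose $c$ as a uniform injection, which is $N$-spread. By Lemma 6, checking whether the output contains some $v_j$ distinguishes $z$ fresh points from $z-D$. By Lemma 3, an algorithm with $T$ queries does so with at most $4T/N$ expected probes. Lemma 4 gives the bound.

(2) An adversary starts with all free items uncommitted. It answers no to every query involving an uncommitted item, and answers other queries according to the labels. Once an item has appeared in $N$ queries, the adversary commits it as non-fresh. It assigns a label that no other free item has and whose anchor has not been compared with this item. At most $(N-1)+N$ of the $2N$ labels are excluded, so such a label exists.

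If $T<N^2/4$, more than $N/2\ge z$ items are uncommitted at the end. Declare either $z$ or $z-D$ of them fresh, and commit the rest by the same rule. Both instances agree with all answers. By Lemma 6, no output is valid for both. □

Taking $(k_1,k_2)=(2,1)$, $z=1$, and $\Delta=0$ gives the quadratic bound stated in the abstract. The padding can also make all group sizes equal up to one point, so requiring balanced groups and equal quotas does not help.

**REMARK 2.** *One could instead measure separation against the optimum $l^\circ\ge l^*$ for $k$ inliers without quotas. If Assumption 1 holds and all outliers have score greater than $l^\circ$, then $\mathrm{GMM}(X,k+z)$ contains them (Amagata 2023, Lemma 1). They can then be removed in $O((k+z)n)$ time.*

*This condition cannot be weakened by any constant factor. Fix $\delta\in(0,1)$, and take $k_1\ge\Delta+3$ and $\lambda<\delta/\alpha$. Delete the blue sites of the visible part, and place each $v_j$ at distance $\delta$ from the rest of that part. The outliers and the values of $l^*$ are as in Lemma 6, whose conclusions remain true except for Assumption 3. Thus both bounds of Theorem 2 hold under Assumptions 1 and 2 even if every outlier has score at least $\delta\cdot\mathrm{diam}(X)\ge\delta l^\circ$.*

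### 4.3 Putting the Bounds Together

**LEMMA 7.** *Fix $m\ge2$. Let $n\ge100m(k+z)$ and $k_1\ge4\Delta+3$. For all $\alpha,\beta,\rho$ as above, every randomized algorithm needs $\Omega((k+z)n)$ queries under Assumptions 1–3.*

PROOF. Put $h=2D-1$. Then $k_1-h\ge\max\{2,k_1/2\}$.

*The term $kn$.* Use $q=k_1-h$ red anchors and $N$ free items, exactly $h$ of them fresh. Each free item is now a pair of red points. Choose $c$ as a uniform map. Points with the same label form a site, and these sites are at mutual distance $\lambda$. Add $z$ isolated blue points, which are the outliers.

There are exactly $k_1$ red sites, so $l^*=\lambda$. Outliers have score 1 and inliers have score $\lambda^4$, so the assumptions hold. A valid set meets at least $k_1-\Delta$ red sites. Hence it identifies at least $h-\Delta=D$ fresh items. Lemmas 3 and 5 give $4T/q\ge N/48$. Since $q\ge k/(2m)$, we get $T=\Omega(kn)$.

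*The term $zn$.* If $z<8D$, then $z=O(k)$ and we are done. Otherwise, use $2N$ blue anchors and $z+h\le N$ free items, exactly $z$ of them fresh. Each free item is one red point. Choose $c$ as a uniform injection, which is $N$-spread. The points carrying an anchor's label form a site. Add $k_1-h$ red sites at mutual distance $\lambda$.

The outliers are the fresh points. Red inliers occur in exactly $k_1$ sites, so $l^*=\lambda$, and the assumptions hold as before. A valid set contains at least $h-\Delta=D$ free items, none of them fresh. Regard the non-fresh items as marked. Lemmas 3 and 5 give $4T/N\ge(z+h)/48$, so $T=\Omega(zn)$. □

**THEOREM 3.** *Fix $m\ge2$. Let $n\ge100m(k+z)$, $k_1\ge4\Delta+3$, and $0<\rho\le\frac15$. The query complexity of the problem in Definition 1 is as follows.*

| Slack | Randomized | Deterministic |
|---|---|---|
| $\Delta<z$ | $\Theta\big((k+z)n+n^2\min\{1,z/(\Delta+1)^2\}\big)$ | $\Theta(n^2)$ |
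| $\Delta\ge z$ | $\Theta(kn)$ | $\Theta(kn)$ |

*These bounds hold under Assumption 1 alone, and also under Assumptions 1–3 for every $\alpha\ge1$ and $\beta>0$. The hidden constants depend only on $m$.*

PROOF. Theorem 1 and the baseline give the upper bounds. Theorem 2 and Lemma 7 give the lower bounds. □

For example, let $z\ge1$ and $k=\Theta(z)$ be within the range of the theorem. Raising the slack from $z-1$ to $z$ changes the randomized complexity from $\Theta(zn+n^2/z)$ to $\Theta(zn)$.

## 5 Euclidean Space

A query bound does not apply when coordinates are available. For this setting, we use the Hitting Set Conjecture (Abboud, Vassilevska Williams, and Wang 2016). Given $A,B\subseteq\{0,1\}^d$ of size $N$, the Hitting Set problem asks whether some $a\in A$ has $\langle a,b\rangle\ge1$ for all $b\in B$. The conjecture states that, for every $\eta>0$, there is a $c$ such that this cannot be decided in $O(N^{2-\eta})$ time for $d=c\log N$.

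**THEOREM 4.** *Assume the Hitting Set Conjecture, and fix rational $\alpha\ge1$ and $\rho\in(0,1]$. For every $\eta>0$, there is a $c$ such that the problem in Definition 1 cannot be solved in $O(n^{2-\eta})$ time in Euclidean space of dimension $c\log n$. This holds under Assumptions 1 and 2, with $(k_1,k_2)=(3,1)$, $z=1$, and $\Delta=0$.*

PROOF. Let $A=\{a_1,\dots,a_N\}$. Take $e_1,\dots,e_N\in\{\pm1\}^{d'}$ with $d'=O(\log N)$ and pairwise Hamming distance at least $d'/3$. Such codewords can be computed in $N\,\mathrm{polylog}\,N$ time (Naor and Naor 1993). Create blue points
$$\phi_i=\big(a_i,\ \mathbf 1-a_i,\ \mathbf 0,\ 4d\,e_i,\ \tfrac i{2N},\ 0\big),\qquad \psi_b=(-b,\ \mathbf 0,\ \mathbf 1-b,\ \mathbf 0,\ 0,\ 0)\quad(b\in B).$$
With $K=2d+16d^2d'$, we have
$$\|\phi_i-\psi_b\|^2=K+2\langle a_i,b\rangle+\frac{i^2}{4N^2}.$$
For $i\ne j$, we have $\|\phi_i-\phi_j\|^2\ge\frac{64}3d^2d'>K+2d+\frac14$.

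Let $u$ be the last unit vector, $\lambda=1/(2\alpha)$, and $\epsilon=\rho\lambda/2$. Give each $\psi_b$ a blue twin $\psi_b+\epsilon u$. Choose a rational $\sigma>0$ with $K+\frac14<\sigma^2<K+2$. The red points are $v=9\sigma u$ and $(10\sigma+t)u$ for $t\in\{0,\epsilon,\lambda,\lambda+\epsilon\}$. This gives $O(N)$ points in dimension $O(d+\log N)$.

Red and blue points are at least $8\sigma$ apart. Hence
$$nn(\phi_i)^2=K+2\min_{b\in B}\langle a_i,b\rangle+\frac{i^2}{4N^2},\qquad nn(v)=\sigma,$$
and all other scores are at most $\epsilon$. The displayed scores are distinct, so Assumption 1 holds with $z=1$. The outlier is $v$ exactly when the Hitting Set answer is no. Any three red points include two other than $v$, so $\alpha l^*\le\alpha(\lambda+\epsilon)<1<\sigma$. Thus Assumption 2 holds.

If $v$ is an inlier, then $l^*\ge\lambda$, whereas any three red points other than $v$ have diversity at most $\epsilon<\rho\lambda$. A valid set therefore contains $v$ exactly when the answer is yes. □

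## 6 Conclusion & Future Work

Group quotas and separated outliers each admit linear-time approximation. Together they need quadratically many distance queries when quotas are exact and separation is measured against the fair optimum. In the range of Theorem 3, stronger separation does not reduce this cost. Slack in the quotas does, and sampling exploits it optimally.

Two questions remain. Our bounds match only for fixed $m$, so the optimal dependence on the number of groups is open. Also, Theorem 4 uses nearly equal scores, and we do not know the Euclidean time complexity when the scores of inliers and outliers differ by a constant factor.
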